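# Dimension-Free Bounds on Information Divergence in Terms of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least information divergence from the standard Gaussian distribution on $\mathbb R^n$ that is compatible with given moments of order at most $d$, up to a dilation of the Hermite moments depending only on $d$. The answer is a convex envelope of squared cumulant norms, and no regularity of the distribution is assumed. The same method gives matching upper and lower estimates for each tail of a homogeneous Gaussian chaos separately. For positive combinations of fourth Hermite polynomials in arbitrary directions we bound the divergence in terms of a negative mean, with a leading constant arbitrarily close to the optimal one. We also show that a positive quartic Wick interaction over any Gaussian field has a finite partition function as soon as it exists in $L^2$. This fails for every even degree above four.

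## I. Introduction and notations

Harremoës [1] proved that a standardized random variable with negative excess kurtosis $\kappa$ has divergence at least $\kappa^2/48$ from the Gaussian. Harremoës and Vignat [2] recovered this from a bound for Laguerre polynomials, and found numerically that its analogue fails in degree 6. Behind these results lies the question of how much divergence is forced by a given list of moments. Asymptotic answers are known along the Central Limit Theorem [3]. The recent one-dimensional bound of [4] allows either sign of $\kappa$, but involves cumulants up to order 6.

The dual question concerns a single tail of a Gaussian polynomial. The estimates of Latała [5], extended in [6], describe the absolute value and therefore see only the heavier tail. The lighter tail has been bounded for positive quadratic forms [7] and for convex functions [8]. For Wick powers of free fields it is the subject of Nelson's estimate [9]. The variational method of [10] has been applied to fractional free fields on the torus in [11]. These arguments for Wick powers use cutoff rates or function space estimates for the particular field.

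In this paper we answer the first question in every order and dimension, up to a dilation depending only on the order (Theorem 4). We answer the second for homogeneous chaoses, up to constants depending only on the degree (Theorem 6). Sections IV and V evaluate the resulting formulas for positive combinations of even Wick powers. In degree 4 they give a multivariate kurtosis inequality, and a Nelson estimate that assumes only convergence in $L^2$. In each even degree they give the exact exponential order of the worst lower tail.

Let $\Phi$ be the standard Gaussian distribution on $\mathbb R^n$, and let $G,Z$ be independent with this distribution. We write $D(Q)$ for $D(Q\Vert\Phi)$. Constants called $C$ may change from line to line, and never depend on $n$.

For a tensor $S$ of order $j$, let $|S|$ be its Euclidean norm and put $S(v)=\langle S,v^{\otimes j}\rangle$. If $j\ge2$, each division of the indices into two non-empty groups turns $S$ into a matrix. The largest operator norm of these matrices is denoted $\Vert S\Vert$.

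A *sequence* is a list $K=(K_1,\dots,K_d)$ where $K_j$ is a symmetric tensor of order $j$. We put
$$|K|^2=\sum_j|K_j|^2,\qquad s\circ K=(sK_1,s^2K_2,\dots,s^dK_d).$$
We call $K$ *flat* if $\Vert K_j\Vert\le1$ for $2\le j\le d$. There is no condition on $K_1$.

The Hermite tensors $H_j$ and the Bell polynomials $B_j$ are defined by
$$e^{\langle z,x\rangle-|z|^2/2}=\sum_{j\ge0}\frac{H_j(x)(z)}{j!},\qquad \exp\Big(\sum_{j=1}^d\frac{K_j(z)}{j!}\Big)=\sum_{j\ge0}\frac{B_j(K)(z)}{j!}.$$
Thus $B_j(K)$ is the sum of $\bigotimes_{\beta\in\pi}K_{|\beta|}$ over the partitions $\pi$ of the $j$ indices. The map $B=(B_1,\dots,B_d)$ has a polynomial inverse and commutes with dilations.

The *Hermite moments* of $Q$ are $h(Q)=(\mathrm E_QH_j)_{1\le j\le d}$. They satisfy $h(Q)=B(\kappa(Q))$, where $\kappa_j(Q)$ is the $j$th cumulant tensor, except that $\kappa_2$ is the covariance minus the identity $I$.

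## II. Moment calculations

If $X\sim Q$ is independent of $Z$, let $Q_t$ be the distribution of $\sqrt t\,X+\sqrt{1-t}\,Z$. Then $\kappa(Q_t)=\sqrt t\circ\kappa(Q)$. Let $\rho_t=\nabla\ln(\mathrm dQ_t/\mathrm d\Phi)$ and $J_t=\mathrm E_{Q_t}|\rho_t|^2$. We use the standard relations [12, Ch. 5], valid when $D(Q)<\infty$,
$$D(Q_t)\le tD(Q),\qquad J_t\le\frac{2t}{1-t}D(Q),\qquad D(Q)=\int_0^1\frac{J_t}{2t}\,\mathrm dt. \tag{1}$$
We also use the Gibbs inequality
$$\mathrm E_Qf\le D(Q)+\ln\mathrm Ee^{f(G)}. \tag{2}$$

The first lemma shows that near equality in (2) can always be reached by a regular distribution. Related entropy arguments were used by Austin [13] and Eldan [14] to split measures into simpler pieces. The link between the second variation and maximal correlation is described in [15].

**Lemma 1.** *Let $0<\theta\le1/2$, let $\Omega$ be compact with $\Phi(\Omega)>0$, and let $f$ be continuous on $\Omega$. There is a distribution $Q$ on $\Omega$ such that*
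$$\ln\int_\Omega e^f\,\mathrm d\Phi\le \mathrm E_Qf-(1-\theta)D(Q) \tag{3}$$
*and such that $Y\sim Q_{\theta/2}$ satisfies, for every polynomial $g$,*
$$\mathrm{Var}\,g(Y)\le2\,\mathrm E|\nabla g(Y)|^2. \tag{4}$$

*Proof.* Put $t=\theta/2$. On the weakly compact set of distributions on $\Omega$ consider
$$\mathcal J(Q)=\mathrm E_Qf-D(Q)+2D(Q_t).$$
The density of $Q_t$ at a point is continuous in $Q$. Uniformly in $Q$, it has Gaussian decay and its logarithm grows at most quadratically. Hence $D(Q_t)$ is continuous by dominated convergence. Since $D$ is lower semicontinuous, $\mathcal J$ has a maximizer $Q$.

The distribution proportional to $1_\Omega e^f\Phi$ shows that $\mathcal J(Q)\ge\ln\int_\Omega e^f\mathrm d\Phi$. In particular $D(Q)<\infty$, and (1) gives (3).

Let $X\sim Q$ and $Y=\sqrt t\,X+\sqrt{1-t}\,Z$. Take a bounded $u$ with $\mathrm Eu(X)=0$ and put $\bar u(Y)=\mathrm E[u(X)\mid Y]$. Replacing $Q$ by $(1+su)Q$ replaces $Q_t$ by $(1+s\bar u)Q_t$. The second derivative of $\mathcal J$ at $s=0$ is therefore
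$$-\mathrm Eu(X)^2+2\,\mathrm E\bar u(Y)^2\le0 .$$
So $u\mapsto\bar u$ has squared norm at most $1/2$ on centered square integrable functions. The same holds for its adjoint, which is conditional expectation given $X$. Together with the Gaussian Poincaré inequality this gives
$$\begin{aligned}\mathrm{Var}\,g(Y)&=\mathrm E\,\mathrm{Var}(g(Y)\mid X)+\mathrm{Var}\,\mathrm E[g(Y)\mid X]\\&\le\mathrm E|\nabla g(Y)|^2+\tfrac12\mathrm{Var}\,g(Y).\end{aligned}$$
This proves (4). ∎

Next we bound the cumulants of this distribution by means of Appell tensors. Such tensors also appear in recent work on Poincaré constants [16].

**Lemma 2.** *The distribution $Q$ of Lemma 1 satisfies*
$$|\kappa_j(Q)|^2\le C_{j,\theta}D(Q)\quad(j\ge1),\qquad \Vert\kappa_j(Q)\Vert\le C_{j,\theta}\quad(j\ge2).$$

*Proof.* For $0<t<1$ and $Y\sim Q_t$, let $\Lambda(z)=\ln\mathrm Ee^{\langle z,Y\rangle}$. Define symmetric tensors $A_j(y)$ by
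$$e_z(y):=e^{\langle z,y\rangle-\Lambda(z)}=\sum_{j\ge0}\frac{A_j(y)(z)}{j!}.$$
Integration by parts gives $\mathrm E[\rho_t(Y)e_z(Y)]=\mathrm E[(Y-z)e_z(Y)]=\nabla\Lambda(z)-z$. Comparing coefficients,
$$\kappa_{j+1}(Q_t)=\mathrm E[\rho_t(Y)\otimes A_j(Y)],\qquad j\ge0. \tag{5}$$
Similarly, $\mathrm E[e_z(Y)e_w(Y)]=\exp(\Lambda(z+w)-\Lambda(z)-\Lambda(w))$ gives, for $i,l\ge1$,
$$\mathrm E[A_i(Y)\otimes A_l(Y)]=\sum_\pi\bigotimes_{\beta\in\pi}\tilde\kappa_{|\beta|}. \tag{6}$$
Here $\tilde\kappa_j$ are the ordinary cumulants of $Y$. The sum is over partitions in which every block meets both the first $i$ and the last $l$ indices.

Now take $t=\theta/2$. For symmetric $S$ and $j\ge1$, the polynomial $\langle S,A_j\rangle$ has mean zero. Its $r$th partial derivative is $j\langle S_r,A_{j-1}\rangle$, where $S_r$ is $S$ with one index fixed at $r$. Induction and (4) give
$$\mathrm E\langle S,A_j(Y)\rangle^2\le2^j(j!)^2|S|^2 . \tag{7}$$
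This extends to all $S$ by symmetrization. Applying Cauchy–Schwarz and (7) to each coordinate of $\rho_t$ in (5), we get
$$|\kappa_{j+1}(Q_t)|^2\le2^j(j!)^2J_t\le C_jD(Q).$$

By (7), the left side of (6) has operator norm at most $2^{(i+l)/2}\,i!\,l!$ as a map between the two groups of indices. On the right side, the partition with one block contributes $\tilde\kappa_{i+l}$. Every other term is a tensor product of matrices formed from cumulants of lower order. Induction on $i+l$ gives $\Vert\tilde\kappa_j\Vert\le C_j$. Finally, $\kappa_j(Q)=t^{-j/2}\kappa_j(Q_t)$. ∎

In the other direction, every flat sequence is a sequence of cumulants after a fixed dilation.

**Lemma 3.** *For each $d$ there is $\eta\in(0,1)$ with the following property. For every flat $K$ there is a polynomial map $U:\mathbb R^n\to\mathbb R^n$ of degree less than $d$, with $\mathrm E|U(G)|^2\le|K|^2$, such that*
$$W=\frac{G+Z+U(G)}{\sqrt2}$$
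*satisfies $\kappa(W)=\eta\circ K$ and $D(W)\le|K|^2/2$.*

*Proof.* We begin with an observation. Let $S''$ arise by contracting one or more indices of $S$ with indices of $S'$, so that each of $S$ and $S'$ keeps a free index. Then
$$|S''|\le|S|\,\Vert S'\Vert,\qquad\Vert S''\Vert\le\Vert S\Vert\,\Vert S'\Vert. \tag{8}$$
For the first bound, view $S'$ as a map from its contracted indices to its free ones.

For the second, divide the free indices into non-empty sets of inputs and outputs. After possibly exchanging the tensors, $S$ has an input and $S'$ has an output. Regard the contracted indices as outputs of $S$ and inputs of $S'$. Then $S''$ is the composition $(I\otimes S')(S\otimes I)$, which proves (8).

We may assume $d\ge2$ and $K\ne0$. For symmetric tensors $L=(L_2,\dots,L_d)$ put
$$\Vert L\Vert_*=\max_j\max\Big\{\Vert L_j\Vert,\frac{|L_j|}{|K|}\Big\},\qquad U_L(x)=\sum_{j=2}^d\frac{L_jH_{j-1}(x)}{j!},$$
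where $j-1$ indices are contracted in the last expression.

By the diagram formula [17, Ch. 7], the $m$th ordinary cumulant of $G+U_L(G)$ is a sum over connected diagrams with $m$ vertices. Each vertex carries either $I$ or some $L_j/j!$, and has one free index. Its other indices are paired with indices of other vertices.

The only diagram containing no $L$ has $m=2$ and equals $I$. The diagrams containing exactly one $L$ are $m\cdot(m-1)!$ stars, each equal to $L_m/m!$. Hence
$$\big(\kappa_m(G+U_L(G))\big)_{2\le m\le d}=L+\mathcal N(L),$$
where $\mathcal N$ consists of at most $C_d$ diagrams, each of degree between 2 and $d$ in $L$.

Build a diagram one vertex at a time, starting from an $L$ vertex and keeping it connected. By (8), the diagram has norm at most one as a multilinear map with respect to $\Vert\cdot\Vert_*$. So for small $\varepsilon=\varepsilon_d$, the map $\mathcal N$ is $\frac12$-Lipschitz on the ball $\Vert L\Vert_*\le2\varepsilon$. The contraction principle gives an $L$ in this ball with
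$$L+\mathcal N(L)=(\varepsilon^jK_j)_{2\le j\le d}.$$

Put $U=\varepsilon K_1+U_L$ and $\eta=\varepsilon/\sqrt2$. Then $\kappa(W)=\eta\circ K$, and for $\varepsilon\le1/2$,
$$\mathrm E|U(G)|^2=\varepsilon^2|K_1|^2+\sum_{j=2}^d\frac{|L_j|^2}{j\cdot j!}\le|K|^2 .$$
Shifting $Z$ conditionally on $G$ shows that, for $g\ge0$,
$$\mathrm Eg(W)=\mathrm E\Big[g\Big(\frac{G+Z}{\sqrt2}\Big)\mathcal E\Big],\qquad\mathcal E=e^{\langle U(G),Z\rangle-|U(G)|^2/2}. \tag{9}$$
By data processing, $D(W)\le\mathrm E[\mathcal E\ln\mathcal E]=\frac12\mathrm E|U(G)|^2$. ∎

## III. General results for Gaussian distributions

### A. The best bound in terms of moments

The best lower bound on divergence in terms of the moments of order at most $d$ is
$$\mathcal D(h)=\inf\{D(P):h(P)=h\}.$$
We compare it with
$$R(h)=\inf\Big\{\sum_iw_i|K^i|^2:\ h=\sum_iw_iB(K^i),\ \text{each }K^i\text{ flat}\Big\},$$
where the infimum is over finite convex combinations and $\inf\emptyset=\infty$. The function $R$ is convex, and its Legendre transform is
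$$V(T)=\sup_{K\text{ flat}}\big\{\langle T,B(K)\rangle-|K|^2\big\}.$$
For a sequence $T$ put $f_T=\sum_j\langle T_j,H_j\rangle$. Every polynomial of degree at most $d$ with Gaussian mean zero has this form.

**Theorem 4.** *For each $d$ there is $\delta>0$ such that, in every dimension and for all sequences $h$ and $T$,*
$$R(\delta\circ h)\le\mathcal D(h)\le R(\delta^{-1}\circ h), \tag{10}$$
$$V(\delta\circ T)\le\ln\mathrm Ee^{f_T(G)}\le V(\delta^{-1}\circ T). \tag{11}$$

*Proof.* Dilation by $s\in(0,1]$ preserves flatness and does not increase norms. Hence $R(s\circ h)$ and $V(s\circ T)$ are non-decreasing in $s>0$, and each inequality may be proved with its own $\delta$.

Lemma 3 and convexity of divergence give $\mathcal D(\eta\circ h)\le R(h)$. Lemma 3 and (2) give $V(\eta\circ T)\le\ln\mathrm Ee^{f_T(G)}$.

By Lemma 2 there is $\delta_0=\delta_0(d)\in(0,1)$ such that every $Q$ supplied by Lemma 1 with $\theta=1/2$ satisfies
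$$K:=\delta_0\circ\kappa(Q)\ \text{ is flat},\qquad|K|^2\le D(Q)/2. \tag{12}$$
Then (3) gives
$$\ln\int_\Omega e^{f_T}\mathrm d\Phi\le\langle\delta_0^{-1}\circ T,B(K)\rangle-|K|^2\le V(\delta_0^{-1}\circ T).$$
Letting $\Omega$ increase to $\mathbb R^n$ completes the proof of (11).

Finally, let $h(P)=h$ with $D(P)<\infty$, and put $g=\delta_0\circ h$. By (2) and the bound just proved,
$$\langle T,g\rangle-V(T)\le D(P)\quad\text{for all }T.$$
The biconjugate of $R$ is its lower semicontinuous hull. So there are $g^m\to g$ with $\limsup R(g^m)\le D(P)$.

Put $L^m=B^{-1}(g)-B^{-1}(g^m)$, which tends to zero. If $g^m=\sum w_iB(K^i)$ with flat $K^i$, then multiplying generating functions gives $g=\sum w_iB(K^i+L^m)$. Once $|L^m|\le1$, each $\frac12\circ(K^i+L^m)$ is flat, with squared norm at most $|K^i|^2+|L^m|^2$. Therefore $R(\frac12\circ g)\le D(P)$. This is the left inequality of (10) with $\delta=\delta_0/2$. ∎

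**Example 5.** The convex combinations in $R$ are needed even for $n=1$. The distribution $(1-x^{-3})\Phi+x^{-3}N(x,1)$ has divergence at most $1/(2x)$, while its fourth cumulant tends to infinity with $x$.

### B. One tail of a Gaussian chaos

Let $T$ now be a single non-zero symmetric tensor of order $d$, and let $F=\langle T,H_d(G)\rangle$. Write $F_+=\max(F,0)$ and define
$$M(p)=\max\big\{\langle T,B_d(K)\rangle:\ K\text{ flat},\ |K|^2\le p\big\}.$$

**Theorem 6.** *There are $c,C>0$ depending only on $d$ such that for all $p\ge2$*
$$c\,M(p)\le\Vert F_+\Vert_{L^p}\le C\,M(p),$$
$$\Pr\big(F>CM(p)\big)\le e^{-p},\qquad\Pr\big(F\ge cM(p)\big)\ge e^{-Cp}.$$

*Proof.* Suppose that $\Pr(F>x)>e^{-p}$. Choose a compact $\Omega\subset\{F>x\}$ with $\Phi(\Omega)\ge e^{-p}$. Lemma 1 with $f=0$ and $\theta=1/2$ gives $Q$ on $\Omega$ with $D(Q)\le2p$. By (12),
$$x<\mathrm E_Q\langle T,H_d\rangle\le\delta_0^{-d}M(p).$$
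This proves the first tail bound.

Dilation shows that $M(sp)\le s^{d/2}M(p)$ for $s\ge1$. Hence $\Pr(F>\delta_0^{-d}s^{d/2}M(p))\le e^{-sp}$, and integration over $s$ gives $\Vert F_+\Vert_{L^p}\le CM(p)$.

For the lower bound, apply Lemma 3 to a maximizing $K$. The variable $F'=\langle T,H_d(W)\rangle$ has mean $\eta^dM(p)$. Let $q\ge2$ have conjugate exponent $q'$, so that
$$\mathrm E[\mathcal E^{q'}\mid G]^{1/q'}=\exp\frac{|U(G)|^2}{2(q-1)}.$$
Let $E$ be an event determined by $G$ on which $|U(G)|^2\le s$. The shift used in (9) and Hölder's inequality give
$$\mathrm E[F'_+1_E]\le e^{s/q}\,\Vert F_+\Vert_{L^q}\Pr(E)^{1/2}. \tag{13}$$

Put $E_i=\{4^{i-1}p<|U(G)|^2\le4^ip\}$. We have $\mathrm E|U(G)|^2\le p$, and moments of Gaussian polynomials of bounded degree are equivalent [18, Ch. 5]. Hence $\Pr(E_i)\le C4^{-i(d+1)}$. Now (13) with $q=s=4^ip$, together with the upper bound, yields
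$$\mathrm E[F'_+1_{E_i}]\le C2^{-i}M(p).$$

Choose $i_0=i_0(d)$ so that these terms sum to at most $\eta^dM(p)/2$ over $i>i_0$. On the remaining event use (13) with $q=p$ and $s=4^{i_0}p$. This gives
$$\tfrac12\eta^dM(p)\le\exp(4^{i_0})\,\Vert F_+\Vert_{L^p}.$$
We now know that $\Vert F_+\Vert_{L^{2p}}\le C\Vert F_+\Vert_{L^p}$. The Paley–Zygmund inequality for $F_+^p$ gives the second tail bound. ∎

The lower tail is obtained by replacing $T$ with $-T$. If we drop flatness and bound each partition in $B_d(K)$ separately, we recover Latała's upper estimate [5], [6]. The distinction between the two tails comes from using the same tensors $K_j$ in all partitions.

## IV. Hermite polynomials of degree 4

For $v\in\mathbb R^n$, the variable $H_j(G)(v)$ is the $j$th *Wick power* of $\langle v,G\rangle$. It equals $|v|^j\mathrm{He}_j(\langle v,G\rangle/|v|)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. A *Wick sum* of degree $2k$ is a non-zero finite sum
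$$F=\sum_iH_{2k}(G)(v_i)=\langle T,H_{2k}(G)\rangle,\qquad T=\sum_iv_i^{\otimes2k}.$$
The vectors $v_i$ are arbitrary, and positive weights can be absorbed into them. With $c_{il}=\langle v_i,v_l\rangle$ we have
$$|T|^2=\sum_{i,l}c_{il}^{2k},\qquad\sigma^2:=\mathrm{Var}\,F=(2k)!\,|T|^2 .$$

In this section $k=2$. Let $b$ be the largest eigenvalue of the matrix $(c_{il}^2)$. It is also the norm of $T$ as a positive semidefinite operator on matrices. Thus $b\le|T|$, and every matrix $S$ satisfies
$$\sum_iS(v_i)^2\le b|S|^2. \tag{14}$$

**Lemma 7.** *For every sequence $K$,*
$$-\langle T,B_4(K)\rangle\le-\langle T,K_4\rangle+15\sum_iK_2(v_i)^2+4b^{1/3}|T|^{2/3}|K_3|^{4/3}.$$

*Proof.* With $u_i=K_1(v_i)$ and $w_i=K_2(v_i)$,
$$\langle T,B_4(K)\rangle=\langle T,K_4\rangle+\sum_i\big(u_i^4+6u_i^2w_i+3w_i^2+4u_iK_3(v_i)\big).$$
We have $\frac12u^4+6u^2w+3w^2\ge-15w^2$. Put $s=\sum u_i^4$. Then
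$$\Big|\sum_iu_iv_i^{\otimes3}\Big|^2=\sum_{i,l}u_iu_lc_{il}^3\le\Big(\sum_{i,l}u_i^2u_l^2c_{il}^2\Big)^{1/2}|T|\le\sqrt{bs}\,|T|.$$
With $y=b^{1/4}|T|^{1/2}|K_3|$, the remaining terms are therefore at least $s/2-4s^{1/4}y\ge-4y^{4/3}$. ∎

### A. Kurtosis in many directions

To obtain the right leading constant we test the score against a cubic polynomial and integrate in $t$, as is done in dimension one in [4].

**Lemma 8.** *If $Q$ is the distribution of Lemma 1 and $D=D(Q)$, then*
$$|\langle T,\kappa_4(Q)\rangle|\le\sigma\sqrt{2D}+C_\theta\,bD.$$

*Proof.* Fix $0<t<1$ and write $\kappa_j$ for the cumulants of $Y\sim Q_t$. They obey the bounds of Lemma 2. Put $\Psi=\sum_iA_3(Y)(v_i)\,v_i$. By (5),
$$t^4\langle T,\kappa_4(Q)\rangle^2\le J_t\,\mathrm E|\Psi|^2. \tag{15}$$
Consider the arrays $c=(c_{il})$ and $a_{rs}=\big(\langle\kappa_{r+s},v_i^{\otimes r}\otimes v_l^{\otimes s}\rangle\big)_{i,l}$, multiplied entrywise. By (6),
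$$\mathrm E|\Psi|^2=\sum_{i,l}c\,\big[6(c+a_{11})^3+9(c+a_{11})a_{22}+9a_{21}a_{12}+a_{33}\big]. \tag{16}$$
We estimate the terms in four steps.

1. For an operator $O$ on matrices, the array $\langle v_i^{\otimes2},Ov_l^{\otimes2}\rangle$ has Euclidean norm
$$|T^{1/2}OT^{1/2}|\le\min\{\Vert O\Vert_{\rm op}|T|,\ b|O|\}.$$
Hence the arrays $c^2$, $ca_{11}$ and $a_{11}^2$ have norm at most $C|T|$, and $|a_{22}|\le Cb\sqrt D$.

2. Let $S$ be a symmetric matrix and $\bar S=(S^2)^{1/2}$. Since $S\otimes S\le\bar S\otimes\bar S$ and $T^2\le bT$, (14) gives
$$\sum_{i,l}c_{il}^2\langle v_i,Sv_l\rangle^2=\mathrm{tr}\big(T^2(S\otimes S)\big)\le b\sum_i\bar S(v_i)^2\le b^2|S|^2 .$$
In particular $|ca_{11}|\le Cb\sqrt D$.

3. By step 2 and Cauchy–Schwarz, $\sum c_{il}^3\langle v_i,Sv_l\rangle\le b|T||S|$. Let $\hat T$ be $T$ viewed as an $n\times n^3$ matrix. It follows that $\hat T\hat T^*=\sum c_{il}^3v_i\otimes v_l$ has Euclidean norm at most $b|T|$. The matrix $\hat T^*\hat T=\sum c_{il}v_i^{\otimes3}\otimes v_l^{\otimes3}$ has the same norm. Hence $\sum ca_{33}\le b|T||\kappa_6|\le Cb|T|\sqrt D$.

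4. The tensor $(T\otimes I)\kappa_3=\sum_iv_i\otimes v_i\otimes\kappa_3(v_i,v_i,\cdot)$ has norm at most $b|\kappa_3|$. Its inner product with its own transpose in the last two indices is $\sum ca_{21}a_{12}$. So this sum is at most $Cb^2D$.

Now write $c(c+a_{11})^3=c^4+ca_{11}(3c^2+3ca_{11}+a_{11}^2)$ and apply Cauchy–Schwarz in (16). We obtain
$$\mathrm E|\Psi|^2\le\big(\sqrt6\,|T|+Cb\sqrt D\big)^2$$
uniformly in $t$. Integrating (15) against $\mathrm dt/(2t)$ and using (1),
$$\tfrac18\langle T,\kappa_4(Q)\rangle^2\le D\big(\sqrt6\,|T|+Cb\sqrt D\big)^2 .$$
Since $\sigma^2=24|T|^2$, this is the claim. ∎

**Theorem 9.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that every Wick sum of degree 4, in every dimension, satisfies*
$$\ln\mathrm Ee^{-\lambda F}\le\frac{(1+\varepsilon)\sigma^2\lambda^2}{2(1-C_\varepsilon b\lambda)},\qquad0\le\lambda<\frac1{C_\varepsilon b}. \tag{17}$$
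*If $X$ has finite fourth moments and $m:=\sum_i\mathrm EH_4(X)(v_i)\le0$, then*
$$D(X\Vert\Phi)\ge\frac{m^2}{2\big((1+\varepsilon)\sigma^2+C_\varepsilon b|m|\big)}. \tag{18}$$

*Proof.* Apply Lemma 1 to $f=-\lambda\langle T,H_4\rangle$ and put $D=D(Q)$. We use Lemma 7 with $K=\kappa(Q)$. By (14) and Lemma 2, the middle term there is at most $C_\theta bD$. By Young's inequality, the last term is at most
$$C_\theta(bD)^{1/3}(\sigma\sqrt D)^{2/3}\le\theta\sigma\sqrt{2D}+C_\theta bD .$$
Together with Lemma 8 and (3), this gives
$$\begin{aligned}\ln\int_\Omega e^f\mathrm d\Phi&\le(1+\theta)\lambda\sigma\sqrt{2D}-(1-\theta-C_\theta b\lambda)D\\&\le\frac{(1+\theta)^2\sigma^2\lambda^2}{2(1-\theta-C_\theta b\lambda)}\end{aligned}$$
whenever the denominator is positive. Choose $\theta$ with $(1+\theta)^2/(1-\theta)\le1+\varepsilon$ and let $\Omega$ increase to $\mathbb R^n$. This proves (17).

Inequality (18) follows from (2) and (17) with $\lambda=|m|/((1+\varepsilon)\sigma^2+C_\varepsilon b|m|)$. ∎

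The factor $1+\varepsilon$ cannot be replaced by a number below one, because $\ln\mathrm Ee^{-\lambda F}\sim\sigma^2\lambda^2/2$ as $\lambda\downarrow0$.

**Example 10.** Let $X$ be centered with identity covariance and finite fourth moments. Then $m$ is the sum of the fourth cumulants of the projections $\langle v_i,X\rangle$. If $m\le0$, the normalized sum $S_N$ of $N$ independent copies of $X$ satisfies
$$D(S_N\Vert\Phi)\ge\frac{m^2}{48(1+\varepsilon)N^2\sum_{i,l}\langle v_i,v_l\rangle^4+2C_\varepsilon Nb|m|}$$
for all $N$ and $n$. For a single unit vector, letting $N\to\infty$ and then $\varepsilon\to0$ gives the rate $\kappa^2/(48N^2)$ of [1].

### B. Gaussian fields

Let $\mathcal W_{2k}$ be the class of $L^2$ limits of Wick sums of degree $2k$, formed from the variables of an arbitrary centered Gaussian family. Let $\nu$ be a positive measure and let $\phi_N$ be regularizations of a Gaussian field $\phi$. Bochner integrals $\int{:}\phi_N^{2k}{:}\,\mathrm d\nu$ of Wick powers belong to $\mathcal W_{2k}$. So does the interaction $\int{:}\phi^{2k}{:}\,\mathrm d\nu$, whenever it exists as their limit in $L^2$.

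**Theorem 11.** *If $F\in\mathcal W_4$, then $\mathrm Ee^{-\lambda F}<\infty$ for every $\lambda>0$. If $F_N\in\mathcal W_4$ and $F_N\to F$ in $L^2$, then $e^{-\lambda F_N}\to e^{-\lambda F}$ in $L^1$.*

*Proof.* Take $\delta$ from Theorem 4 with $d=4$. Put $\lambda'=\lambda\delta^{-4}$ and $\varepsilon=1/(30\lambda')$. Fix a Wick sum $F^0$, with tensor $T^0=\sum(v_i^0)^{\otimes4}$, such that $\Vert F-F^0\Vert_{L^2}<\varepsilon$.

Let $F'$ be any Wick sum with $\Vert F'-F^0\Vert_{L^2}<\varepsilon$. Represent both sums on the same $\mathbb R^n$, and let $T$ be the tensor of $F'$. Then $|T-T^0|<\varepsilon$. For flat $K$,
$$\langle T,K_2\otimes K_2\rangle\le\varepsilon|K_2|^2+\sum_iK_2(v_i^0)^2\le\varepsilon|K|^2+\sum_i|v_i^0|^4 .$$
By (11), Lemma 7 and $b\le|T|$,
$$\ln\mathrm Ee^{-\lambda F'}\le15\lambda'\sum_i|v_i^0|^4+\sup_{r\ge0}\Big\{\lambda'(|T^0|+\varepsilon)(r+4r^{4/3})-\frac{r^2}2\Big\}.$$
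The right side is finite and independent of $F'$. By Fatou's lemma, the same bound holds on a neighborhood of $F$ in $\mathcal W_4$. Applying it with $2\lambda$ gives uniform integrability, and hence the convergence. ∎

Thus convergence of the quartic interaction in $L^2$ already implies that the regularized $\phi^4$ measures converge in total variation, for every positive coupling constant.

## V. Higher degrees and counterexamples

For a general chaos of degree $2k$ and variance one, the tails can be as heavy as $\exp(-cx^{1/k})$. For the lower tail in $\mathcal W_{2k}$ the exponent doubles, and the best constant can be computed. Put $\mu_k=-\min\mathrm{He}_{2k}>0$ and
$$P_k(x)=\sup\{\Pr(F<-x):F\in\mathcal W_{2k},\ \mathrm EF^2=1\},$$
where the supremum includes all Gaussian families. By the portmanteau theorem it is enough to take the supremum over Wick sums.

**Theorem 12.** *For every $k\ge1$,*
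$$\lim_{x\to\infty}\frac{-\ln P_k(x)}{x^{2/k}}=\gamma_k:=\frac14\left(\frac{(2k)!\,(2k-1)!!}{\mu_k^2}\right)^{1/k}.$$
*In particular $\gamma_1=1/2$ and $\gamma_2=1/\sqrt8$.*

*Proof.* We first bound $P_k$ from above. Fix $\theta\in(0,1/2]$ and write $y_-=\max(-y,0)$. For scalars $y_j$ we have
$$-B_{2k}(y)\le(\mu_k+\theta)(y_2)_-^k+C_{k,\theta}\sum_{j=3}^{2k}|y_j|^{2k/j}. \tag{19}$$
Indeed, $B_{2k}(y_1,y_2,0,\dots,0)$ is the $2k$th moment of $N(y_1,y_2)$ if $y_2\ge0$. It equals $|y_2|^k\mathrm{He}_{2k}(y_1/|y_2|^{1/2})$ if $y_2<0$. So (19) is strict at non-zero points with $y_3=\dots=y_{2k}=0$. Compactness of $\{\sum_j|y_j|^{2k/j}=1\}$ and homogeneity under dilation then give (19).

Let $F$ be a Wick sum of variance one. For $j\le2k$, let $r=2k/j$ have conjugate exponent $r'$. Hölder's inequality gives
$$\Big|\sum_i\omega_iv_i^{\otimes j}\Big|^2=\sum_{i,l}\omega_i\omega_lc_{il}^j\le\Vert\omega\Vert_{\ell^{r'}}^2|T|^{2/r}.$$
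By duality, every tensor $K_j$ of order $j$ satisfies
$$\sum_i|K_j(v_i)|^{2k/j}\le|T|\,|K_j|^{2k/j}. \tag{20}$$

Suppose that $\Pr(F<-x)>e^{-p}$ with $p\ge1$. Lemma 1 with $f=0$ gives a distribution $Q$ on a compact subset of $\{F<-x\}$ with $D(Q)\le p':=p/(1-\theta)$.

Let $\Gamma$ be the negative part of the matrix $\kappa_2(Q)$, so that $0\le\Gamma\le I$. Gaussians maximize entropy for a given covariance, so
$$p'\ge\tfrac12\mathrm{tr}\big(\kappa_2-\ln(I+\kappa_2)\big)\ge\tfrac14|\Gamma|^2 .$$
Moreover,
$$\sum_i(\kappa_2(v_i))_-^k\le\sum_i\Gamma(v_i)^k\le|T|\,|\mathrm{sym}\,\Gamma^{\otimes k}|.$$
The squared norm of the symmetrization is an average over the $(2k-1)!!$ pairings of the indices. One pairing contributes $|\Gamma|^{2k}$. Each of the others contributes a product of at most $k-1$ factors $\mathrm{tr}\,\Gamma^{2l}\le4p'$.

We now apply (19) with $y_j=\kappa_j(Q)(v_i)$ and sum over $i$. By (20), Lemma 2 and $|T|=((2k)!)^{-1/2}$,
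$$x\sqrt{(2k)!}\le(\mu_k+\theta)\left(\frac{(4p')^k}{(2k-1)!!}+(4p')^{k-1}\right)^{1/2}+C_{k,\theta}\,p^{k/3}.$$
Take $p=\gamma x^{2/k}$ with $0<\gamma<\gamma_k$, and choose $\theta$ small. Then this inequality fails for all large $x$. Hence $P_k(x)\le\exp(-\gamma x^{2/k})$ for large $x$.

For the lower bound, fix $a>0$ and add a standard Gaussian coordinate $G_0$ to $G$. Let $F_n\in\mathcal W_{2k}$ be the average of $H_{2k}((G_0,G))(v)$ over the random direction $v=(a,n^{-1/4}Z)$. A Gaussian integral shows that $F_n/(2k)!$ is the coefficient of $z^{2k}$ in
$$e^{azG_0-a^2z^2/2}\Big(1+\frac{z^2}{\sqrt n}\Big)^{-n/2}\exp\Big(\frac{z^2|G|^2}{2(\sqrt n+z^2)}\Big).$$
The last two factors generate the Laguerre polynomials $L_j^{n/2-1}(|G|^2/2)$ studied in [2]. In their logarithm, the coefficient of $z^{2j}$ is
$$\tfrac12(-1)^{j-1}n^{-j/2}\big(|G|^2-n/j\big).$$
So $F_n$ is a polynomial of bounded degree in $G_0$ and $(|G|^2-n)/\sqrt{2n}$, and its coefficients converge as $n\to\infty$. It therefore converges in distribution and in all moments to
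$$F^a=B_{2k}\big(aG_0,\ \sqrt2\,G'-a^2,\ 0,\ -6,\ 0,\dots\big).$$
Here $G'$ is a standard Gaussian variable independent of $G_0$, and only the first $2k$ arguments are used.

At $a=0$ this variable equals $(2k)!\,\mathrm{He}_k(G')/(2^{k/2}k!)$. Thus the variance $\sigma_a^2$ of $F^a$ tends to $(2k)!\,(2k-1)!!$ as $a\to0$.

Let $y_*$ minimize $\mathrm{He}_{2k}$. As $w\to\infty$, the event
$$|aG_0-y_*\sqrt w|\le1,\qquad|\sqrt2\,G'+w|\le1$$
has probability $\exp(-w^2/4+O_a(w))$. On this event $F^a=-(\mu_k+o(1))w^k$, by homogeneity. Since $P_k(x)\ge\Pr(F^a<-x\sigma_a)$, we get
$$\limsup_{x\to\infty}\frac{-\ln P_k(x)}{x^{2/k}}\le\frac14\Big(\frac{\sigma_a}{\mu_k}\Big)^{2/k}.$$
Letting $a\to0$ completes the proof. ∎

The counterexample in [2] shows that the constant $1/2$ fails in degree 6 on the line. When the dimension is unrestricted, no positive bound survives in that degree.

**Corollary 13.** *For a Wick sum of degree $2k$ and variance one, write $m=\mathrm E\langle T,H_{2k}(X)\rangle$.*

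1. *For $k=2$ there is no $c>0$ such that $D(X\Vert\Phi)\ge cm^2$ holds for all such sums, in all dimensions, whenever $m\le0$. Hence the term containing $|m|$ in the denominator of (18) cannot be omitted.*
2. *For each $k\ge3$ there are such sums and random vectors $X$ with $m\to-\infty$ and $D(X\Vert\Phi)\to0$.*
3. *For each $k\ge3$ there is $F\in\mathcal W_{2k}$ with $\mathrm Ee^{-\lambda F}=\infty$ for every $\lambda>0$.*

*Proof.* For large $x$, Theorem 12 gives a Wick sum $F^{(x)}$ of variance one with
$$\Pr(F^{(x)}<-x)\ge\exp(-2\gamma_kx^{2/k}).$$
Let $P$ be $\Phi$ conditioned on this event. It has $m\le-x$ and $D(P)\le2\gamma_kx^{2/k}$. For $k=2$ this proves the first statement.

For $k\ge3$, take $(1-w)\Phi+wP$ with $w=x^{-5/6}$. This distribution has $m\le-x^{1/6}$ and divergence at most $2\gamma_kx^{-1/6}$, which proves the second statement.

For the third, let $F=\sum_{j\ge j_0}2^{-j}F^{(16^j)}$ with independent terms and $j_0$ large. The series converges in $L^2$, so $F\in\mathcal W_{2k}$. Applying Jensen's inequality to all terms but the $j$th gives
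$$\mathrm Ee^{-\lambda F}\ge\exp\big(\lambda8^j-2\gamma_k16^{2j/3}\big).$$
The right side tends to infinity with $j$, because $16^{2/3}<8$. ∎
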